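\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
\textbf{Inverse Probability Weighted Estimators of Vaccine Effects\\
in Arbitrarily Large Groups Using Censored or Isolated Cases}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}: Under partial interference, inverse probability weighted (IPW) estimators of population-level vaccine effects have variance exponential in the group size. This paper shows that, for an infectious outcome, the dependence on group size disappears if some cases are removed at random before they can transmit. Removal may occur through censoring by emigration or through randomized isolation. Estimators are proposed in which only cases receive weights. Given isolation or a minimum latent period, they are exactly unbiased for the direct, indirect, total and overall effects at every coverage level, even in a trial randomized at a single level. No contact network or transmission model is needed. For bounded outbreaks the estimators attain the minimax rate uniformly in group size, whereas without removal no estimator in such a trial is uniformly consistent. For unbounded outbreaks, a modified estimator is uniformly consistent whenever outbreak sizes are uniformly integrable. In large groups with bounded outbreaks, inference also remains valid under arbitrary confounding by unmeasured group-level random effects.

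\section{Introduction}

Decisions about introducing a vaccine depend on the protection it gives to people other than the recipient (Halloran and Struchiner 1991). This protection is a form of interference. It is usually studied under partial interference, meaning that individuals affect one another only within groups (Sobel 2006; Hudgens and Halloran 2008). The established designs compare groups with different vaccine coverage. Either coverage is randomized between groups, or it varies between neighborhoods of an individually randomized trial (Clemens, Shin and Ali 2011). The second approach was taken in a cholera vaccine study in Matlab, Bangladesh (Ali et al.\ 2005; Perez-Heydrich et al.\ 2014).

Tchetgen Tchetgen and VanderWeele (2012), abbreviated TV, gave IPW estimators for such studies, and Chakladar et al.\ (2019) extended them to right censored event times. These estimators divide by the probability of a group's whole treatment vector. If $n$ individuals are vaccinated independently with probability $p$ and the coverage of interest is $\alpha$, the weight has second moment $\{\alpha^2/p+(1-\alpha)^2/(1-p)\}^n$. Chakladar et al.\ had to omit their 15 largest groups and called for methods suited to large groups. Their analysis also requires that the unexplained variation in coverage between groups be unrelated to cholera risk.

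Later semiparametric estimators retain the group propensity score (Park and Kang 2022; Lee, Zeng and Hudgens 2023; Lee et al.\ 2024). It can be avoided by assuming that only the proportion vaccinated matters, or that interactions have low order on a known network (Cortez-Rodriguez, Eichhorn and Yu 2023). Cai, Kenah and Crawford (2021) instead use infection times, assuming that individuals' waiting times to infection are conditionally independent. That assumption excludes unmeasured shared exposure.

The Matlab groups contained on average about 140 individuals but only about 0.5 cases. This paper shows that the number of cases can take the place of the number of individuals. The obstacle is that a vaccine acts largely through infections it averts, and these are not observed. However, a case who leaves before becoming infectious has the same effect on everyone else as an averted infection, and such a case is observed. Weighting these cases appropriately recovers the epidemic under any coverage. Thus censoring, ordinarily a nuisance, can supply the information that large groups lack.

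Several ingredients have precedents. VanderWeele, Tchetgen Tchetgen and Halloran (2012) decomposed the indirect effect in pairs by treating the first infection as a mediator. Wager and Xu (2021) used auxiliary randomization to learn equilibrium effects in markets. Signed weights for an unobserved stratum appear in Abadie (2003), and products of signed weights over real and fictitious collisions are used in particle transport simulation (Carter, Cashwell and Taylor 1972). The complex-analytic extrapolation in Appendix D is in the spirit of work on population recovery (Moitra and Saks 2013; Polyanskiy, Suresh and Wu 2017). The estimators and theorems below appear to be new.

Section 2 defines the estimators and shows that they are unbiased. Section 3 gives minimax rates, and treats unbounded outbreaks and unmeasured confounding. Section 4 compares exact standard errors in two examples, and Section 5 discusses limitations. Proofs are in the appendices.

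\section{Methods}

\subsection{Estimands}

Consider $m$ i.i.d.\ groups, where group $i$ has $n_i$ members and baseline covariates $\mathbf L_i$. Follow-up ends at time $\tau$, and interest is in risk by a fixed time $t<\tau$. For individual $j$ in group $i$, let $Z_{ij}=(A_{ij},C_{ij},D_{ij})$. Here $A_{ij}$ indicates vaccination. The censoring time $C_{ij}\in[0,\tau]\cup\{\infty\}$ is the time of leaving the group, with $C_{ij}=\infty$ for an individual who stays. The indicator $D_{ij}$ equals 1 if the individual is assigned to be isolated upon infection. Studies without isolation have $D_{ij}\equiv0$.

Both departure and isolation may affect other individuals. Accordingly, let $T_{ij}(a,\mathbf z_{-j})\in(0,\infty]$ be the time at which $j$ would be infected under treatment $a$, if $j$ stayed and the others had values $\mathbf z_{-j}$. Call $j$ a \emph{case} under $\mathbf z$ if $T_{ij}(a_j,\mathbf z_{-j})\le\min(c_j,t)$. Let $Y_{ij}(\mathbf z)$ equal this infection time for a case and $\infty$ otherwise. The observed data are $(\mathbf L_i,\mathbf Z_i,\mathbf Y_i)$, where $Y_{ij}=Y_{ij}(\mathbf Z_i)$. In particular, departures of cases are recorded.

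Under the Bernoulli policy $\alpha\in[0,1]$, individuals independently receive treatment $a$ with probability $\pi(a)=\alpha^a(1-\alpha)^{1-a}$, and nobody is censored or isolated. Write $T_{ij}(a,\mathbf a_{-j})$ for the potential time when $z_k=(a_k,\infty,0)$ for all $k\ne j$. Define
$$\bar F_{ij}(t,a,\alpha)=\sum_{\mathbf a_{-j}}I\{T_{ij}(a,\mathbf a_{-j})\le t\}\prod_{k\ne j}\pi(a_k),\qquad
\nu(t,a,\alpha)=E\sum_{j=1}^{n_i}\bar F_{ij}(t,a,\alpha).$$
Then $\nu(t,\alpha)=\sum_a\pi(a)\nu(t,a,\alpha)$ is the expected number of cases per group under the policy. The direct, indirect, total and overall effects are, respectively,
$$\nu(t,0,\alpha)-\nu(t,1,\alpha),\qquad \nu(t,0,\alpha_1)-\nu(t,0,\alpha_2),$$
$$\nu(t,0,\alpha_1)-\nu(t,1,\alpha_2),\qquad \nu(t,\alpha_1)-\nu(t,\alpha_2).$$
Dividing each group's sum by $n_i$ gives the risks $\mu(t,a,\alpha)$ of Chakladar et al. Errors are measured here on the scale of counts. On the risk scale, the constant estimate zero would appear accurate for a rare disease in large groups.

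\subsection{Assumptions}

Let $\mathcal G_i$ collect $n_i$, $\mathbf L_i$, the potential times, and the other latent features of group $i$ introduced below. Let $\mathbf z^{[j]}$ denote $\mathbf z$ with $z_j$ replaced by $(0,0,0)$, so that $j$ is absent from the start. Four assumptions are made.
\begin{enumerate}[I)]
\item Independent assignment and censoring: given $\mathcal G_i$, all components of $Z_{i1},\ldots,Z_{in_i}$ are independent, with $\Pr(A_{ij}=a\mid\mathcal G_i)=p_{ij}(a)$, $\Pr(C_{ij}\ge s\mid\mathcal G_i)=S_{ij}(s)$ and $\Pr(D_{ij}=1\mid\mathcal G_i)=\iota$.
\item Individual positivity: $p_{ij}(a)(1-\iota)S_{ij}(\tau)\ge\eta>0$ for $a=0,1$, and $C_{ij}$ has a hazard function on $[0,\tau]$ that is at least $\lambda\ge0$.
\item Interference through infection: for all $\mathbf z$ and $k\ne j$, $Y_{ik}(\mathbf z)=Y_{ik}(\mathbf z^{[j]})$ whenever either side is at most $Y_{ij}(\mathbf z)$.
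\item Removal prevents transmission: there is a latent variable $\ell_i\ge0$ such that, for all $\mathbf z$ and $k\ne j$, $Y_{ik}(\mathbf z)=Y_{ik}(\mathbf z^{[j]})$ whenever $d_j=1$ or $c_j\le Y_{ij}(\mathbf z)+\ell_i$.
\end{enumerate}

The constant $\iota$ is known. Until Section 3.3, $p_{ij}$ and $S_{ij}$ are known functions of $\mathbf L_i$. Assumption II concerns one individual at a time, so $\eta$ need not shrink as groups grow.

Assumption III says that individuals have no effect on others until after their own infection. In particular, non-cases have no effect at all. It would fail if unrecorded infections were transmissible, or if one person's departure changed the contacts among those remaining. Assumption IV says that a case who is isolated, or who leaves within $\ell_i$ of infection, also has no effect. One may take $\ell_i$ to be the shortest latent period among the group's potential cases. The assumption would fail if isolation were imperfect.

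Assumptions III and IV allow any unobserved contact network, any heterogeneity between individuals, and any shared environmental exposure. The vaccine may be leaky, all-or-nothing or waning, and may alter infectiousness. No monotonicity is assumed.

\subsection{Proposed Estimator}

Choose a window $h\in[0,\tau-t]$. Call a case $k$ \emph{silent} if $D_{ik}=1$ or $C_{ik}\le Y_{ik}+h$, and \emph{active} if $D_{ik}=0$ and $C_{ik}=\infty$. The probability that a case is silent is at least
$$\epsilon(h)=1-(1-\iota)e^{-\lambda h}.$$
The estimator requires $\epsilon(h)>0$. Give non-cases weight $w_{ik}=1$. For a case, let $r_{ik}=\pi(A_{ik})/p_{ik}(A_{ik})$ and
\begin{equation}\label{w}
w_{ik}=\frac{r_{ik}\,I(k\text{ active})}{(1-\iota)S_{ik}(\tau)}
+\frac{\{S_{ik}(Y_{ik})-r_{ik}\}\,I(k\text{ silent})}{S_{ik}(Y_{ik})-(1-\iota)S_{ik}(Y_{ik}+h)}.
\end{equation}
The proposed estimator is $\hat\nu(t,a,\alpha)=m^{-1}\sum_i\hat\nu_i(t,a,\alpha)$, where
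\begin{equation}\label{est}
\hat\nu_i(t,a,\alpha)=\sum_{j=1}^{n_i}\frac{I(A_{ij}=a)I(Y_{ij}\le t)}{p_{ij}(a)S_{ij}(Y_{ij})}\prod_{k:\,Y_{ik}<Y_{ij}}w_{ik}.
\end{equation}
The four effects are estimated by the corresponding contrasts.

Compared with the estimator of Chakladar et al., the group-level probability ratio is replaced by a product over earlier cases. Without censoring, a case has weight $r/(1-\iota)$ if active and $(1-r)/\iota$ if isolated. Raising coverage eliminates a fraction $1-r$ of the unvaccinated cases, and the isolated cases show what then happens to everyone else. When $r>1$ their weight is negative.

\begin{theorem}\label{t1}
Under Assumptions I--IV, the following hold on the event $\ell_i\ge h$, for every group size and every $\alpha\in[0,1]$.
\begin{enumerate}[(i)]
\item $E\{\hat\nu_i(t,a,\alpha)\mid\mathcal G_i\}=\sum_j\bar F_{ij}(t,a,\alpha)$.
\item Let $\phi_i$ be a bounded function of the identities, treatments and infection times of the active cases. Then $E(\phi_i\prod_kw_{ik}\mid\mathcal G_i)$ is the mean of $\phi_i$ under policy $\alpha$, given $\mathcal G_i$.
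\end{enumerate}
\end{theorem}

If $\ell_i\ge h$ in all groups, part (i) shows that $\hat\nu$ is unbiased for $\nu$ and that $m^{-1}\sum_i\hat\nu_i/n_i$ is unbiased for $\mu$. With isolation one may take $h=0$, and no latent period is needed. Part (ii) recovers the whole counterfactual distribution of the epidemic, including the probability of an outbreak.

\section{Large Sample Properties}

From here on suppose $\pi(a)>0$, and abbreviate $\nu=\nu(t,a,\alpha)$. Let $M_i$, included in $\mathcal G_i$, bound the number of cases in group $i$ under every $\mathbf z$. If vaccination and removal never cause infections, $M_i$ is the outbreak size without intervention. Write $\|X\|_q=(E|X|^q)^{1/q}$.

\subsection{Bounded Outbreaks}

\begin{theorem}\label{t2}
Suppose Assumptions I--IV hold and $M_i\le K$. Then for all $q\ge1$,
$$\|\hat\nu_i\|_q\le(2/\eta)^K\epsilon(h)^{-(K-1)(1-1/q)},$$
and
$$\|\hat\nu-\nu\|_2\le\frac{(2/\eta)^K}{\{m\,\epsilon(h)^{K-1}\}^{1/2}}+\Big\{(2/\eta)^K+\frac K{\pi(a)}\Big\}\Pr(\ell_i<h).$$
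\end{theorem}

Group size does not appear in these bounds. Suppose $h$ is fixed, $\ell_i\ge h$, and $\mathrm{var}(\hat\nu_i)$ is bounded away from zero. By the Berry--Esseen theorem and the bound with $q=4$, Wald intervals based on the sample variance of the $\hat\nu_i$ are then asymptotically valid uniformly in group size.

The next result shows that removal is necessary and that the rate cannot be improved. Consider a trial with groups of size $n$, vaccination probability $p\in(0,1)$, constant censoring hazard $\lambda\ge0$ and isolation probability $\iota\in[0,1)$. Let $h_0=\min(t/2,\tau-t)$. Knowledge about the latent period is described by a distribution function $\omega$ on $[0,h_0]$. Let $\mathcal P$ be the class of models satisfying Assumptions I--IV with this design, with $M_i\le K$, and with $\Pr(\ell_i\le h)\le\omega(h)$ on $[0,h_0]$. Define
$$\mathcal R_{m,n}=\inf_{\check\nu}\sup_{\mathcal P}\|\check\nu-\nu\|_2,\qquad
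\psi_{m,n}=\sup_{0\le h\le h_0}\min\Big[\omega(h),\ \big\{m(\epsilon(h)+K/n)^{K-1}\big\}^{-1/2}\Big],$$
where the infimum is over all estimators. Let $\psi_m$ be $\psi_{m,n}$ with $K/n$ replaced by zero, so that $\psi_{m,n}\uparrow\psi_m$ as $n\to\infty$.

\begin{theorem}\label{t3}
Let $n\ge K\ge2$ and $\alpha\ne p$. There is a constant $c_1$, depending only on $K$, $\eta$ and $\pi(a)$, such that
$$\frac1{12}\Big(\frac{|\alpha-p|}2\Big)^{K-1}\psi_{m,n}\ \le\ \mathcal R_{m,n}\ \le\ c_1\psi_m .$$
Hence $\sup_n\mathcal R_{m,n}\asymp\psi_m$. If $\psi_m<1$, the upper bound is attained by \eqref{est} for a suitable $h$. The lower bound also holds for the indirect effect $\nu(t,0,\alpha)-\nu(t,0,p)$.
\end{theorem}

Evaluating $\psi_m$ gives three regimes.
\begin{enumerate}[(a)]
\item With neither censoring nor isolation, $\psi_m=1$. No estimator is consistent uniformly in group size, even if no group can have more than two cases.
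\item If a lower bound $h\le h_0$ on $\ell_i$ is known and $\epsilon(h)>0$, the rate is $\min[1,\{m\epsilon(h)^{K-1}\}^{-1/2}]$. This includes any positive rate of isolation, with $h=0$.
\item With censoring alone and $\omega(h)\asymp h^s$ for some $s>0$, the rate is $m^{-s/(2s+K-1)}$.
\end{enumerate}
Comparing (a) with (b) and (c), a censored trial can permit uniformly consistent estimation when the same trial without censoring does not.

\subsection{Unbounded Outbreaks}

When $M_i$ has a long tail, the product in \eqref{est} may have a very large variance. A different use of the same weights handles this. For $x\le\eta$, replacing $r_{ik}$ by $xr_{ik}$ makes all weights nonnegative. The resulting weights describe policy $\alpha$ combined with isolation of a fraction $1-x$ of cases, and they can be truncated safely. Appendix D gives an explicit linear combination of such estimates that extrapolates to $x=1$.

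\begin{theorem}\label{t4}
Fix $\eta$, $\lambda$ and $\iota$. Consider any family of models satisfying Assumptions I--IV, with arbitrary group sizes, over which $M_i$ is uniformly integrable. Suppose either that $\iota>0$, or that $\lambda>0$ and $\Pr(\ell_i<h)\to0$ uniformly as $h\downarrow0$. Then there is an estimator $\hat\nu^{\,\mathrm{ex}}$ with $\|\hat\nu^{\,\mathrm{ex}}-\nu\|_2\to0$ uniformly over the family as $m\to\infty$.

Suppose in addition that $\Pr(M_i>k)\le Be^{-\kappa k}$ for all $k$ and fixed $B,\kappa>0$, and that $\ell_i\ge h$ for a fixed window with $\epsilon(h)>0$. Then the error is $O(m^{-c})$ uniformly over the family, for some $c>0$.
\end{theorem}

\subsection{Estimated Weights and Unmeasured Confounding}

Chakladar et al.\ used a mixed effects model for treatment and a shared frailty model for censoring. Consider models of the same form,
\begin{equation}\label{mod}
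p_{ij}(1)=\mathrm{expit}(\mathbf L_{ij}^T\boldsymbol\theta_x+b_i),\qquad
S_{ij}(s)=\exp\{-s\,e_i\exp(\mathbf L_{ij}^T\boldsymbol\theta_c)\}.
\end{equation}
Here the unobserved $(b_i,e_i)$ is part of $\mathcal G_i$. It has no specified distribution and may depend arbitrarily on the potential outcomes. For example, poor sanitation may lower vaccine uptake, raise emigration and raise cholera risk. A comparison of groups with high and low coverage would then be confounded.

Let $\boldsymbol\theta=(\boldsymbol\theta_x,\boldsymbol\theta_c)$, and suppose $|\mathbf L_{ij}|$, $|\boldsymbol\theta|$, $|b_i|$ and $|\log e_i|$ are at most a known $B$. Let $\hat{\boldsymbol\theta}$ be any estimator with $|\hat{\boldsymbol\theta}|\le B$. In each group, solve for $b_i$ and $\log e_i$ by matching the fitted and observed proportions vaccinated and with $C_{ij}=\infty$. Infinite solutions are allowed. Pass each solution through a fixed smooth function that is the identity on $[-B,B]$ and is constant on each side of $[-B-1,B+1]$. Let $\tilde\nu$ be the proposed estimator with these fitted probabilities, and let $\hat\nu$ use the true ones.

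\begin{theorem}\label{t5}
Suppose Assumptions I--IV and \eqref{mod} hold, $M_i\le K$ and $n_i\ge n$. Suppose $\ell_i\ge h$, where $h>0$ or $\iota>0$. Then
$$|\tilde\nu-\hat\nu|\le c_2|\hat{\boldsymbol\theta}-\boldsymbol\theta|+\Delta,\qquad \|\Delta\|_2\le c_2\{n^{-1}+(mn)^{-1/2}\},$$
where $c_2$ does not depend on $m$, $n$ or the distribution of $\mathcal G_i$.
\end{theorem}

Thus $\sqrt m(\tilde\nu-\hat\nu)\to0$ in probability if $m=o(n^2)$ and $\hat{\boldsymbol\theta}-\boldsymbol\theta=o_p(m^{-1/2})$. The second condition is mild, since $\boldsymbol\theta$ can be estimated from within-group comparisons of at least $mn$ individuals. Theorems \ref{t1} and \ref{t2} apply to $\hat\nu$ because their proofs condition on $\mathcal G_i$. Herd effects are therefore estimable at rate $m^{-1/2}$ despite the confounding, and larger groups now reduce the error bound.

\section{Numerical Illustration}

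Take $m=700$ and $n=140$, roughly as in Matlab, with $p=1/2$, no censoring, and a fully protective vaccine. Three distinct individuals in each group are selected at random, and two mechanisms are considered. In the \emph{chain} mechanism, the first is exposed from outside, and each infected, unisolated individual exposes the next. Then $\nu(t,0,\alpha)=1+(1-\alpha)+(1-\alpha)^2$. In the \emph{common source} mechanism, all three are exposed from outside at successive times. Then $\nu(t,0,\alpha)=3$ and there is no indirect effect.

The proposed estimator with $\iota=1/2$ is compared with the TV estimator in a trial without isolation. Both are unbiased, and their variances can be calculated exactly. Put $u=4(1-\alpha)$ and $s=1+(u-1)^2/2$. Active cases have weight $u$ and silent cases have weight $2-u$. The second moments of $\hat\nu_i$ under the two mechanisms are
$$\{12+3(1+u)^2+(1+u+u^2)^2\}/8\qquad\text{and}\qquad 6+4s+2s^2.$$
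With $\rho=2\{\alpha^2+(1-\alpha)^2\}$ and $v=2(1-\alpha)^2/\rho$, those of the TV estimator are $2\rho^{n-1}(1+3v+5v^2)$ and $2\rho^{n-1}(3+6v)$.

\begin{table}[h]
\centering
\begin{tabular}{cccccccc}
\hline
&\multicolumn{3}{c}{Chain}&&\multicolumn{3}{c}{Common source}\\
\cline{2-4}\cline{6-8}
$\alpha$&$\nu$&SE, TV&SE, proposed&&$\nu$&SE, TV&SE, proposed\\
\hline
0.0&3.00&$1.3\times10^{20}$&0.29&&3.00&$1.3\times10^{20}$&0.34\\
0.3&2.19&$4.3\times10^{3}$&0.16&&3.00&$4.6\times10^{3}$&0.17\\
0.5&1.75&0.08&0.11&&3.00&0.07&0.10\\
0.6&1.56&1.26&0.08&&3.00&1.79&0.08\\
0.7&1.39&$2.0\times10^{3}$&0.07&&3.00&$3.2\times10^{3}$&0.07\\
\hline
\end{tabular}
\caption{True values of $\nu(t,0,\alpha)$ and exact standard errors (SE) for 700 groups of 140 individuals randomized at 50\% coverage.}
\end{table}

Table 1 shows that the TV estimator is useful only very near the coverage of the trial. The proposed estimator recovers even the burden in a wholly unvaccinated population, with a relative standard error of about 10\%. Its standard errors would be the same for any $n\ge3$.

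\section{Discussion}

Random removal of cases allows an individually randomized trial to estimate population-level vaccine effects at any coverage. The number of groups required depends on the size of outbreaks and not on the size of groups. This suggests a design in which vaccine is randomized to individuals and an intervention that blocks transmission is randomized to cases.

The results have limitations. The bounds grow exponentially in $K$. Theorem \ref{t3} shows that the power of $\epsilon(h)$ is unavoidable, but its constants are not sharp, and the exponent in Theorem \ref{t4} is not claimed to be optimal. Epidemics that infect a fixed fraction of a large group are not covered. Infections must be recorded before they become transmissible, and removal must be fully effective. These conditions are doubtful for the Matlab data, where cases were detected at health centers and emigration within a latent period would have been very rare. No reanalysis of those data is offered.

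Complete surveillance is not essential. Suppose each individual is monitored with known probability $s$, independently of everything else. Give unmonitored individuals weight 1 and monitored individuals weight $1+(w_{ik}-1)/s$. Keep only monitored $j$ in \eqref{est}, and divide by $s$. Averaging over the monitoring indicators returns \eqref{est}, so unbiasedness is preserved.

Topics for further work include isolation of unknown effectiveness, augmentation to improve efficiency, and transmission between groups.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics} 113, 231--263.

Ali, M., Emch, M., von Seidlein, L., et al.\ (2005). Herd immunity conferred by killed oral cholera vaccines in Bangladesh: a reanalysis. \emph{Lancet} 366, 44--49.

Cai, X., Kenah, E. and Crawford, F. W. (2021). Causal identification of infectious disease intervention effects in a clustered population. arXiv:2105.03493.

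Carter, L. L., Cashwell, E. D. and Taylor, W. M. (1972). Monte Carlo sampling with continuously varying cross sections along flight paths. \emph{Nuclear Science and Engineering} 48, 403--411.

Chakladar, S., Hudgens, M. G., Halloran, M. E., Clemens, J. D., Ali, M. and Emch, M. E. (2019). Inverse probability weighted estimators of vaccine effects accommodating partial interference and censoring. arXiv:1910.03536.

Clemens, J., Shin, S. and Ali, M. (2011). New approaches to the assessment of vaccine herd protection in clinical trials. \emph{Lancet Infectious Diseases} 11, 482--487.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference} 11.

Halloran, M. E. and Struchiner, C. J. (1991). Study designs for dependent happenings. \emph{Epidemiology} 2, 331--338.

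Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association} 103, 832--842.

Lee, C., Zeng, D., Emch, M., Clemens, J. D. and Hudgens, M. G. (2024). Nonparametric causal survival analysis with clustered interference. Preprint.

Lee, C., Zeng, D. and Hudgens, M. G. (2023). Efficient nonparametric estimation of stochastic policy effects with clustered interference. arXiv:2212.10959.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. \emph{IEEE Symposium on Foundations of Computer Science}.

Park, C. and Kang, H. (2022). Efficient semiparametric estimation of network treatment effects under partial interference. \emph{Biometrika} 109, 1015--1031.

Perez-Heydrich, C., Hudgens, M. G., Halloran, M. E., et al.\ (2014). Assessing effects of cholera vaccination in the presence of interference. \emph{Biometrics} 70, 731--741.

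Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Sobel, M. E. (2006). What do randomized studies of housing mobility demonstrate? \emph{Journal of the American Statistical Association} 101, 1398--1407.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. \emph{Statistical Methods in Medical Research} 21, 55--75.

VanderWeele, T. J., Tchetgen Tchetgen, E. J. and Halloran, M. E. (2012). Components of the indirect effect in vaccine trials. \emph{Epidemiology} 23, 751--761.

Wager, S. and Xu, K. (2021). Experimenting in equilibrium. \emph{Management Science} 67, 6694--6715.

\endgroup

\section*{Appendix A. Proof of Theorem \ref{t1}}

The index $i$ is dropped where possible. Throughout this appendix, condition on $\mathcal G$ and suppose $\ell\ge h$.

For $x\in[0,1]$, let $w_k(x)$ be the weight with $r_k$ replaced by $xr_k$. Let $Z_k^*=(A_k^*,\infty,D_k^*)$ have independent components, with $\Pr(A_k^*=1)=\alpha$ and $\Pr(D_k^*=0)=x$. The $Z_k^*$ are independent of each other and of $\mathbf Z$. Write $E_x$ for expectation when the group has values $\mathbf Z^*$. Part (ii) is the case $x=1$ of the following lemma.

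\begin{lemma}\label{l1}
For any bounded function $\phi$ of the active cases, $E\{\phi\prod_kw_k(x)\}=E_x\phi$.
\end{lemma}

\begin{proof}
Fix $k$ and $\mathbf z_{-k}$. Let $H(z_k)$ be a bounded function equal to a constant $H_0$ whenever $k$ is a non-case or is silent. The key identity is that, for $a'=0,1$ and $r=\pi(a')/p_k(a')$,
\begin{equation}\label{one}
E\{w_k(x)H(Z_k)\mid A_k=a'\}=xr\,H(a',\infty,0)+(1-xr)H_0.
\end{equation}
To verify it, let $s=T_k(a',\mathbf z_{-k})$. If $s>t$, then $k$ is never a case and both sides equal $H_0$. If $s\le t$, there are three contributions.
\begin{itemize}
\item With probability $1-S_k(s)$, $k$ is a non-case. This contributes $\{1-S_k(s)\}H_0$.
\item With probability $S_k(s)-(1-\iota)S_k(s+h)$, $k$ is silent. This contributes $\{S_k(s)-xr\}H_0$.
\item With probability $(1-\iota)S_k(\tau)$, $k$ is active. This contributes $xrH(a',\infty,0)$.
\end{itemize}
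Otherwise the weight is zero, so \eqref{one} holds. Multiplying by $p_k(a')$ and summing gives
\begin{equation}\label{swap}
E\{w_k(x)H(Z_k)\}=x\sum_{a'}\pi(a')H(a',\infty,0)+(1-x)H_0=E\,H(Z_k^*).
\end{equation}

Now let $\Psi_k$ be the expectation of $\phi\prod_{l>k}w_l(x)$ when the group has values $(Z_1^*,\ldots,Z_k^*,Z_{k+1},\ldots,Z_n)$. Given all values except the $k$th, this product is a function $H$ of the required kind. Indeed, if $k$ is a non-case or is silent, then $k$ is not active, and Assumptions III and IV show that every other $Y_l$ is the same as when $k$ is absent. Hence $\Psi_{k-1}=\Psi_k$ by \eqref{swap}. Therefore $\Psi_0=\Psi_n$, which is the claim.
\end{proof}

For part (i), take $x=1$ and apply the same replacements to the $j$th summand of \eqref{est}, for each $k\ne j$ in turn. At step $k$ the summand is $w_k^{I(Y_k<Y_j)}H(Z_k)$, where $H$ contains the remaining factors. As before, $H=H_0$ if $k$ is a non-case or is silent. It must be checked that \eqref{one} still holds with the exponent present. Let $s=T_k(a',\mathbf z_{-k})\le t$, and let $Y_j^0$ be the value of $Y_j$ when $k$ is absent.

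If $s<Y_j^0$, Assumption III gives $Y_j>s$ whenever $k$ is a case. The exponent can then be dropped, and \eqref{one} applies.

If $s\ge Y_j^0$, Assumption III shows that the infections of others up to time $s$ do not depend on $(C_k,D_k)$. So $Y_j=Y_j^0\le Y_k$, the factor $w_k$ is absent, and $H=H_0$. Both sides of \eqref{one} then equal $H_0$.

After all replacements, put $T=T_j(a,\mathbf Z_{-j}^*)$, which is independent of $Z_j$. The summand has expectation
$$E\left[\frac{I(A_j=a)I\{T\le\min(C_j,t)\}}{p_j(a)S_j(T)}\right]=\Pr(T\le t)=\bar F_j(t,a,\alpha).$$
Summing over $j$ completes the proof. \qed

\section*{Appendix B. Proof of Theorem \ref{t2}}

Let $N$ be the number of cases. Order the cases by infection time, breaking ties by index, and let $(l)$ denote the $l$th. The next lemma does not require $\ell\ge h$.

\begin{lemma}\label{l2}
Let $u_k=u_k(Y_k,Z_k)\ge0$ satisfy $E\{u_k(s,Z_k)\mid\mathcal G,A_k,C_k\ge s\}\le1$ for all $k$ and $s\le t$. Then $E\{\prod_{l\le\min(R,N)}u_{(l)}\mid\mathcal G\}\le1$ for every $R$.
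\end{lemma}

\begin{proof}
Call the product $U_R$, so that $U_0=1$ and
$$U_R-U_{R-1}=\sum_kI(k\text{ is the $R$th case})\,U_{R-1}(u_k-1).$$
In the $k$th term, condition on $\mathcal G$, $\mathbf Z_{-k}$ and $A_k$. These determine $s=T_k(A_k,\mathbf Z_{-k})$, and the term vanishes unless $s\le t$ and $C_k\ge s$. On that event, Assumption III shows that the other infections up to and including time $s$ do not depend on $(C_k,D_k)$. So $I(k\text{ is the $R$th case})U_{R-1}$ is a nonnegative constant there, and the term has nonpositive expectation.
\end{proof}

Given $\mathcal G$, $A_k$ and $C_k\ge s$, a case infected at time $s$ is silent with some probability $\epsilon'\ge\epsilon(h)$. Its weight is then $\{1-xr_k/S_k(s)\}/\epsilon'$, which is at most $1/(\eta\epsilon')$ in absolute value. Otherwise its weight lies in $[0,1/\eta]$. So $v_k=\max\{1,|w_k(x)|\}$ has conditional $q$th moment at most
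$$\rho_q=2\eta^{-q}\epsilon(h)^{1-q}.$$
Since $\rho_q\ge1$, Lemma \ref{l2} with $u_k=v_k^q/\rho_q$ gives
\begin{equation}\label{mom}
E\Big\{\prod_{l\le\min(R,N)}v_{(l)}^q\,\Big|\,\mathcal G\Big\}\le\rho_q^R .
\end{equation}

Take $x=1$. The $R$th case contributes at most $\eta^{-1}\prod_{l<R}v_{(l)}$ to $|\hat\nu_i|$. Let $\Lambda=(2/\eta)\epsilon(h)^{-(1-1/q)}$, which is at least $\max(2,\rho_q^{1/q})$. By Minkowski's inequality,
$$\{E(|\hat\nu_i|^q\mid\mathcal G)\}^{1/q}\le\eta^{-1}\sum_{R=1}^K\Lambda^{R-1}\le2\eta^{-1}\Lambda^{K-1}.$$
This is the first claim, and $q=2$ bounds the variance of $\hat\nu$.

By Theorem \ref{t1}, only groups with $\ell<h$ contribute bias. For these, $E(|\hat\nu_i|\mid\mathcal G)\le(2/\eta)^K$. Also $\pi(a)\sum_j\bar F_j(t,a,\alpha)$ is the expected number of cases with treatment $a$ under the policy, so it is at most $K$. The second claim follows. \qed

\section*{Appendix C. Proof of Theorem \ref{t3}}

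\emph{Upper bound.} Let $v(h)=\{m\epsilon(h)^{K-1}\}^{-1/2}$, a continuous function with values in $(0,\infty]$. If $\omega<v$ throughout $[0,h_0]$, then $\psi_m=\omega(h_0)=1$, and the estimate zero has error at most $K/\pi(a)$. Otherwise, right continuity gives a smallest $h^*$ with $\omega(h^*)\ge v(h^*)$. Then $v(h^*)\le\psi_m$ and $\Pr(\ell<h^*)\le\omega(h^*-)\le v(h^*)$. Apply Theorem \ref{t2} with $h=h^*$.

\medskip\noindent
\emph{Two models.} Fix $h\le h_0$ with $\omega(h)>0$, and fix $s\in(0,t/2)$ and $\delta\in(0,1/6]$. Let $\tilde p=1-(1-p)e^{-\lambda s}$ be the probability of being vaccinated or censored before $s$. From individuals $1,\ldots,n-1$, form $K-1$ disjoint blocks of size $n'=\lfloor(n-1)/(K-1)\rfloor\ge n/(2K)$.

Independently for each block $l$, draw a fair binary variable $\xi_l$ and a uniformly chosen member. If $\xi_l=1$, that member has infection time $s$ when unvaccinated. All other potential times of individuals $1,\ldots,n-1$ are infinite. Let $Q_l$ indicate that block $l$ has a case with $d=0$ and $c>s+h$, and put
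$$\sigma_l=\xi_l(1-Q_l)-\tilde p\,(1-\xi_l).$$
Under either treatment, individual $n$ has infection time $t$ if an independent uniform variable is at most $g$, and infinite infection time otherwise. Independently, with probability $1-\omega(h)$ the group has $g=1/2$ and $\ell=h_0$. With probability $\omega(h)$ it has $\ell=h$ and
$$g=\frac13+\frac13\max_lQ_l\pm\delta\prod_l\sigma_l .$$
The two signs define two models. If some $Q_l=1$ then $g=2/3$, and otherwise $g\in[1/6,1/2]$.

Both models belong to $\mathcal P$. There are at most $K$ cases, and $\Pr(\ell\le h')\le\omega(h')$ for all $h'\le h_0$. The only interference is from an unisolated case at time $s$, still present after $s+h$, to individual $n$ at time $t$. Hence Assumptions III and IV hold.

\medskip\noindent
\emph{Separation.} Under policy $\alpha$ the $\sigma_l$ are independent with mean $(\alpha-\tilde p)/2$. The two values of $\nu$ therefore differ by
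$$\Gamma=2\delta\omega(h)\,(|\alpha-\tilde p|/2)^{K-1}.$$

\medskip\noindent
\emph{Divergence.} The variables $(\mathbf Z,Y_1,\ldots,Y_{n-1})$ have the same distribution in both models. Suppose the infection indicator of individual $n$ is revealed even when censored, which can only add information. Given the other data, it is Bernoulli with mean in $[1/6,2/3]$. The two means differ by $2\delta\omega(h)\prod_l\bar\sigma_l$, where $\bar\sigma_l$ is the conditional mean of $\sigma_l$ given the data from block $l$. The $\bar\sigma_l$ are independent.

If block $l$ has a case, then $\bar\sigma_l$ indicates that the case is silent. A silent case occurs with probability at most $\epsilon(h)/2$. If the block has no case, Bayes' rule gives
$$\bar\sigma_l=\frac{\hat p_l-\tilde p}{1+\hat p_l},$$
where $\hat p_l$ is the proportion of the block vaccinated or censored before $s$. Thus
$$E\bar\sigma_l^2\le\frac{\epsilon(h)}2+\frac1{4n'}\le\frac{\epsilon(h)+K/n}2 .$$
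The Kullback--Leibler divergence of Bernoulli$(y')$ from Bernoulli$(y)$ is at most $(y-y')^2/\{y(1-y)\}$, and here $y(1-y)\ge5/36$. The divergence for $m$ groups is therefore at most
$$15\,m\,\delta^2\omega(h)^2\{\epsilon(h)+K/n\}^{K-1}.$$

Choose $\delta$ so that $6\delta\omega(h)$ equals the minimum in the definition of $\psi_{m,n}$ at this $h$. The divergence is then below $1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. Under one of the two models, any estimator has error at least $\Gamma/2$ with probability at least $1/4$. Hence $\mathcal R_{m,n}\ge\Gamma/4$. Let $s\downarrow0$, so that $\tilde p\to p$, and take the supremum over $h$.

In the same limit, the difference between the two values of $\nu(t,0,p)$ tends to zero. The bound therefore also holds for the indirect effect. \qed

\section*{Appendix D. Proof of Theorem \ref{t4}}

Fix positive integers $K$, $J$ and $R$, and a window $h$ with $\epsilon(h)>0$. Let $\phi$ be the number of active cases with treatment $a$ if there are at most $K$ active cases in all, and zero otherwise. Let $g(x)=E_x\phi$, now also averaged over $\mathcal G$. Then
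\begin{equation}\label{d1}
0\le\pi(a)\nu-g(1)\le E\{M\,I(M>K)\}.
\end{equation}

\noindent
\emph{Step 1: estimating $g$ on $[0,\eta]$.} Define
$$\hat g(x)=\frac1m\sum_{i=1}^m\phi_i\,I(N_i\le R)\prod_kw_{ik}(x).$$
For $x\le\eta$, Assumption II gives $xr_k\le S_k(\tau)$, so all weights are nonnegative. The weight of a case at time $s$ has mean one given $\mathcal G$, $A_k$ and $C_k\ge s$. By Lemma \ref{l2}, each summand therefore has mean in $[0,K]$ given $\mathcal G$. By Lemma \ref{l1}, this mean equals $E_x(\phi\mid\mathcal G)$ when $M\le R$ and $\ell\ge h$. Since $E_x(\phi\mid\mathcal G)$ also lies in $[0,K]$, and \eqref{mom} bounds the variance,
\begin{equation}\label{d2}
\|\hat g(x)-g(x)\|_2\le K\{\Pr(M>R)+\Pr(\ell<h)+(\rho_2^R/m)^{1/2}\}.
\end{equation}

\noindent
\emph{Step 2: an analytic bound free of group size.} Fix $\mathcal G$ and the treatments, with no censoring, and vary the isolation vector $\mathbf d$. Changing $d_j$ for a non-case leaves $j$ a non-case. By Assumption III it also leaves every other outcome unchanged. So all vectors that agree with $\mathbf d$ on its set of cases give the same epidemic, and these sets of vectors partition $\{0,1\}^n$.

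On each such set $\phi$ is constant. A set with $u$ active and $v$ isolated cases has probability $x^u(1-x)^v$. Consequently
$$f(y):=g(1-y)=\sum_{u=1}^K(1-y)^uf_u(y),$$
where each $f_u$ is a power series with nonnegative coefficients. Since $f\le K$ on $(0,1)$, it follows that $f_u(y)\le K(1-y)^{-u}$ there. So $f$ extends analytically to the open unit disc, with $|f_u(y)|\le f_u(|y|)$. For $\varrho=1-\eta/4$,
\begin{equation}\label{d3}
\max_{|y|\le\varrho}|f(y)|\le K^2(8/\eta)^K .
\end{equation}

\noindent
\emph{Step 3: extrapolation.} For $l=0,\ldots,J$, let $y_l=1-\eta+l\eta/(2J)$. Define
$$\mathcal B(y)=\prod_{l=0}^J\frac{\varrho(y-y_l)}{\varrho^2-y_ly},\qquad
\gamma_l=-\frac{\mathcal B(0)}{y_l\mathcal B'(y_l)},\qquad
\hat\nu^{\,\mathrm{ex}}=\frac1{\pi(a)}\sum_{l=0}^J\gamma_l\,\hat g(1-y_l).$$
The product $\mathcal B$ has modulus one on $|y|=\varrho$. Since $0<y_l\le1-\eta/2\le\varrho^2$, also $|\mathcal B(0)|=\prod_l(y_l/\varrho)\le\varrho^J$. Integrate $f(y)\mathcal B(0)/\{y\mathcal B(y)\}$ around $|y|=\varrho$. The residue theorem and \eqref{d3} give
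\begin{equation}\label{d4}
\Big|f(0)-\sum_l\gamma_lf(y_l)\Big|\le K^2(8/\eta)^K\varrho^J .
\end{equation}
Moreover $|\mathcal B(0)|/y_l\le1/\varrho$, and
$$|\mathcal B'(y_l)|\ge\varrho^{-1}\prod_{l'\ne l}|y_l-y_{l'}|=\varrho^{-1}\Big(\frac{\eta}{2J}\Big)^Jl!\,(J-l)!.$$
Hence $\sum_l|\gamma_l|\le(4J/\eta)^J/J!\le(4e/\eta)^J$. Combining this with \eqref{d1}, \eqref{d2} and \eqref{d4},
\begin{align*}
\pi(a)\|\hat\nu^{\,\mathrm{ex}}-\nu\|_2\le{}&E\{MI(M>K)\}+K^2(8/\eta)^K\varrho^J\\
&+K(4e/\eta)^J\{\Pr(M>R)+\Pr(\ell<h)+(\rho_2^R/m)^{1/2}\}.
\end{align*}
The right side is made arbitrarily small, uniformly over the family, by choosing in turn $K$, $J$, $R$, $h$ and a lower bound on $m$. If $\iota>0$, take $h=0$. Letting these choices vary slowly enough with $m$ proves the first claim.

For the second claim, keep $h$ fixed and set $J=k_1K$ and $R=k_2K$. Choose the integers $k_1$ and $k_2$ so that $(8/\eta)\varrho^{k_1}<1$ and $(4e/\eta)^{k_1}e^{-\kappa k_2}<1$. The right side is then $O(e^{-c'K}+e^{c''K}m^{-1/2})$ for positive constants $c'$ and $c''$. Taking $K=\lceil\log m/\{2(c'+c'')\}\rceil$ gives the result. \qed

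\section*{Appendix E. Proof of Theorem \ref{t5}}

Condition on $\mathcal G_i$. Let $\hat{\boldsymbol\beta}=n_i^{-1}\sum_j(A_{ij},I\{C_{ij}=\infty\})^T$, and let $\boldsymbol\beta$ be its mean. Let $\Phi(\boldsymbol\beta',\boldsymbol\theta')$ be \eqref{est} with probabilities fitted using proportions $\boldsymbol\beta'$ and coefficients $\boldsymbol\theta'$. The group contributes $\Phi(\hat{\boldsymbol\beta},\hat{\boldsymbol\theta})$ to $\tilde\nu$ and $\Phi(\boldsymbol\beta,\boldsymbol\theta)$ to $\hat\nu$.

The two fitted proportions are averages of smooth, strictly monotone functions of $b_i$ and $\log e_i$, respectively. On $[-B-1,B+1]$ their slopes are bounded away from zero, and their partial derivatives up to order two are bounded, uniformly in $n_i$. The truncated solutions therefore have uniformly bounded first and second derivatives in $(\boldsymbol\beta',\boldsymbol\theta')$ on $[0,1]^2\times\{|\boldsymbol\theta'|\le B\}$.

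The same is true of $\Phi$. It is a sum of at most $K$ products of at most $K$ smooth factors, whose denominators are bounded away from zero because $\iota<1$ and either $h>0$ or $\iota>0$. In particular, replacing $\hat{\boldsymbol\theta}$ by $\boldsymbol\theta$ changes $\tilde\nu$ by $O(|\hat{\boldsymbol\theta}-\boldsymbol\theta|)$.

Let $\Delta_i=\Phi(\hat{\boldsymbol\beta},\boldsymbol\theta)-\Phi(\boldsymbol\beta,\boldsymbol\theta)$. Since $E|\hat{\boldsymbol\beta}-\boldsymbol\beta|^2\le1/(2n_i)$, the derivative bounds give
$$E\Delta_i^2=O(1/n),\qquad E\Delta_i=E\{\dot\Phi^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)\}+O(1/n),$$
where $\dot\Phi$ is the gradient in the first argument at $(\boldsymbol\beta,\boldsymbol\theta)$.

Write $\hat{\boldsymbol\beta}-\boldsymbol\beta=n_i^{-1}\sum_j\boldsymbol\zeta_j$, where $\boldsymbol\zeta_j$ is a bounded, centered function of $Z_{ij}$. Let $\dot\Phi^{(j)}$ be the gradient for the epidemic in which $Z_{ij}$ is replaced by an independent copy. It is independent of $\boldsymbol\zeta_j$. The gradient depends on $\mathbf Z_i$ only through the cases. By Assumption III, $\dot\Phi^{(j)}=\dot\Phi$ unless $j$ is a case in one of the two epidemics. Therefore
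$$\big|E\{\dot\Phi^T(\hat{\boldsymbol\beta}-\boldsymbol\beta)\}\big|
=\frac1{n_i}\Big|\sum_jE\{(\dot\Phi-\dot\Phi^{(j)})^T\boldsymbol\zeta_j\}\Big|
\le\frac{O(1)}{n_i}\sum_j\Pr(j\text{ is a case})=O(K/n).$$

These bounds are uniform in $\mathcal G_i$. So the $\Delta_i$ are independent across groups, with means and second moments of order $1/n$. Taking $\Delta=|m^{-1}\sum_i\Delta_i|$ completes the proof. \qed

\end{document}
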